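# A Direct Comparison of the Regression Errors of Group Lasso and Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether good regression performance of the lasso on a design implies good performance of the group lasso on the same design. In multiple measurement vector regression, the group lasso has no larger maximum risk than the lasso on any support satisfying the null space property, even when that property holds with no margin. This follows from an inequality, valid for every block design, that compares the group lasso with any mixed-norm estimator in a random basis, with errors integrated over noise levels.

We also quantify the gain. Consider unit-norm columns and $k$ active rows out of $p$, with independent uniform directions and $m\gtrsim k\log p$ measurement vectors. Suppose that, for all but a fraction $o(k^{-3})$ of signs and noise vectors, the signal is $\ell_1$-minimal and the lasso with parameter $\lambda$ has error at most $\sigma^2\rho$ at all magnitudes. Then with high probability the group lasso has total error $O(\sigma^2\rho\,(k+\Gamma m/\lambda^2))$, where $\Gamma$ depends only on the active columns. The factor $k$ is necessary.

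Finally, no general comparison holds at a fixed noise level. For every $m\ge2$ there is a full-rank design on which the expected error of the best-tuned group lasso exceeds that of the lasso by a factor of order at least $p/\log p$.

## 1 Introduction

When regression variables come in groups that are active or inactive together, the group lasso [20] is the usual replacement for the lasso [18]. Duarte, Bajwa and Calderbank [8] start from the empirical evidence that this replacement helps whenever the grouping is natural. Following Candès and Plan [6], they study the regression error of the group lasso under coherence and spectral norm conditions, for coefficients with a random support and independent directions. Their report closes by deferring the differences between the two estimators to later work.

The usual theoretical comparisons are indirect. One imposes a condition on the design, such as orthogonality or a restricted eigenvalue bound, and analyzes each estimator separately [12, 13, 15]. This says nothing about other designs, including those with nearly duplicated columns. Our goal is to bound the error of the group lasso in terms of the error of the lasso itself.

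We give three results. The first is a comparison with constant one, for errors integrated over noise levels. Apart from an explicit term that measures failure of noiseless recovery, the group lasso is at least as accurate as the lasso, or any other mixed-norm estimator, run in a random basis of the blocks. In the multiple measurement vector (MMV) problem with rotation-invariant coefficients, no change of basis is needed.

The second result concerns MMV problems with uniform directions and $m\gtrsim k\log p$. It converts a high-probability guarantee for the lasso into one for the group lasso. The lasso's error is paid about $k$ times instead of $m$ times, together with a bias term. The third result is a counterexample showing that both the integration and the noiseless term in the first result are needed.

Section 2 fixes notation, Section 3 states the results, and Section 4 relates them to earlier work. The proofs are in the appendices.

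## 2 Background and Notation

We observe $y=X\beta+\sigma z$, where $\beta\in\mathbb R^{pm}$ consists of $p$ blocks $\beta_i\in\mathbb R^m$. For a norm $f$ on $\mathbb R^{pm}$, let
$$\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|_2^2+\sigma f(b).\tag{1}$$
The lasso with parameter $\lambda>0$ uses $f=\lambda\|\cdot\|_1$. The group lasso with parameter $\mu>0$ uses $f=\mu\|\cdot\|_{2,1}$, where $\|b\|_{2,1}=\sum_i\|b_i\|_2$. The fit $X\hat\beta$ is unique, and the *error* is $\|X(\hat\beta-\beta)\|_2^2$. With $X,\beta,z$ fixed, put
$$e_f(\sigma)=\frac{\|X(\hat\beta-\beta)\|_2^2}{\sigma^2},\qquad \Delta_f=f(\beta)-\min\{f(b):Xb=X\beta\}.$$
We call $\beta$ *identifiable* for $f$ if $\Delta_f=0$. Ties are allowed. If $X$ has full column rank, every $\beta$ is identifiable.

The MMV problem is the special case
$$Y=AB+\sigma Z.$$
Here $A\in\mathbb R^{n\times p}$ has columns $a_j$, the blocks are the rows of $B\in\mathbb R^{p\times m}$, and $Z$ is a standard Gaussian matrix independent of $B$. The lasso then treats the $m$ columns of $Y$ separately. We write $I$ for the row support, $k=|I|$, and $A_I$ for the corresponding submatrix. The *direction* of a nonzero row is $\beta_i/\|\beta_i\|_2$ and its *magnitude* is $\|\beta_i\|_2$.

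All matrices supported in $I$ are identifiable for the lasso exactly when
$$\|h_I\|_1\le\|h_{I^c}\|_1\quad\text{for all }h\in\ker A.\tag{2}$$
This is the null space property with no margin. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $c,C,C_0,p_0$ are positive numerical constants.

## 3 Regression Performance of Group Lasso Relative to the Lasso

Let $N$ be any norm on $\mathbb R^m$, and let $c_N$ be its mean over the unit sphere. For the $\ell_1$ norm we denote this mean by $c_m$. It is asymptotic to $\sqrt{2m/\pi}$.

**Theorem 1.** *Let $O$ be a uniformly random $m\times m$ orthogonal matrix, and put*
$$f_O(b)=\lambda\sum_iN(Ob_i),\qquad g(b)=c_N\lambda\|b\|_{2,1}.$$
*For every $X$, $\beta$, $z$ and $\sigma>0$,*
$$\int_0^\sigma e_g(\tau)\,d\tau+2\Delta_g\ \le\ \mathbb E_O\Big[\int_0^\sigma e_{f_O}(\tau)\,d\tau+2\Delta_{f_O}\Big].$$

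For $N=\|\cdot\|_1$, the estimator on the right is the lasso after a random orthogonal change of basis within the blocks. In the MMV problem the rotation can be moved onto the data.

**Corollary 1.** *In the MMV problem, let $f(b)=\lambda\sum_iN(b_i)$ and $g=c_N\lambda\|\cdot\|_{2,1}$. Suppose that $B$ is almost surely identifiable for $f$, and that $BO$ has the law of $B$ for every orthogonal $O$. Then:*

1. *$\int_0^\sigma\mathbb Ee_g(\tau)\,d\tau\le\int_0^\sigma\mathbb Ee_f(\tau)\,d\tau$ for every $\sigma>0$.*
2. *$\sup_\sigma\mathbb Ee_g(\sigma)\le\sup_\sigma\mathbb Ee_f(\sigma)$.*
3. *If $B$ is replaced by $B/w$, where $w$ is independent of $(B,Z)$ and has a nonincreasing density on $(0,\infty)$, then $\mathbb Ee_g(\sigma)\le\mathbb Ee_f(\sigma)$ for every $\sigma>0$.*

*For deterministic coefficients, if every matrix supported in $I$ is identifiable for $f$, then*
$$\sup_{\operatorname{supp}B\subseteq I}\mathbb E\|A(\hat B_g-B)\|_F^2\ \le\ \sup_{\operatorname{supp}B\subseteq I}\mathbb E\|A(\hat B_f-B)\|_F^2.\tag{3}$$

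Independent uniform directions with fixed magnitudes satisfy the invariance assumption. Part 3 covers multivariate Cauchy coefficients, obtained by dividing isotropic Gaussian rows by a common half-normal variable.

The next theorem measures the gain. It needs the lasso to succeed only for most sign patterns.

**Theorem 2.** *Let $A$ have $p\ge2$ unit-norm columns, let $|I|=k\ge1$, and let*
$$\Gamma\ \ge\ \|A_I\|^2+\sqrt{\log 2k}\ \max_{i\in I}\Big(\sum_{l\in I\setminus\{i\}}\langle a_i,a_l\rangle^2\Big)^{1/2}.$$
*Suppose that the following holds with probability at least $1-\alpha$ over a uniform $s\in\{\pm1\}^I$ and an independent standard Gaussian $z\in\mathbb R^n$. Every $b\in\mathbb R^p$ with support $I$ and signs $s$ is identifiable for the lasso, and the lasso with parameter $\lambda$ applied to $Ab+\sigma z$ has error at most $\sigma^2\rho$.*

*Let $m\ge C_0k\log p$, and let $B$ have support $I$ and independent uniform directions. Then, with probability at least $1-64k^3\alpha-1/p$, the group lasso with $\mu=2\lambda\sqrt k+64\sqrt{\Gamma m}$ satisfies*
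$$\|A(\hat B-B)\|_F^2\le C\sigma^2\rho\Big(k+\frac{\Gamma m}{\lambda^2}\Big)\tag{4}$$
*simultaneously for all magnitudes of the rows.*

The factor $k$ in (4) cannot be reduced, and the gain over the lasso can be of order $m/k$.

**Proposition 1.** *For each $k$ and all sufficiently large $m$, there is a design with $n=k+m^2$ rows and $k(2m^2+1)$ unit-norm columns that satisfies the hypothesis of Theorem 2 with $\Gamma=1$, $\lambda^2=n/k$, $\rho=9n$ and $\alpha=e^{-n/2}$. Thus (4) is $O(\sigma^2kn)$. For independent uniform directions and every fixed tuning parameter, the expected supremum of the error over magnitudes is at least $c\sigma^2kn$ for the group lasso and at least $c\sigma^2mn$ for the lasso.*

At a fixed signal strength, the order of the two estimators can be reversed.

**Theorem 3.** *Let $m\ge2$ and $p\ge p_0$. Let $B$ have two nonzero rows, with independent uniform directions and magnitude $d=2\cdot10^4\sigma p\sqrt m$. There is $A\in\mathbb R^{(p+1)\times p}$ with unit-norm columns and full column rank such that:*

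1. *the lasso with $\lambda=\sqrt{2\log p}$ has expected error at most $C\sigma^2m\log p$;*
2. *with probability at least $1/7$, the group lasso has error at least $\sigma^2mp/20$ for every $\mu>0$.*

*There is also a unit-norm design of rank $p-1$ for which both conclusions hold at each $d\ge2\cdot10^4\sigma p\sqrt m$.*

## 4 Discussion and Related Work

Under (2), the group lasso is never worse than the lasso in the sense of (3). It is also never worse than the $\ell_1/\ell_q$ estimators, the sparse group lasso, or a group lasso that splits the measurement vectors into smaller groups, whenever the competitor identifies the signals in question. For the lasso, $c_m$ is the largest multiplier for which (3) holds over all designs (Appendix A.2). The first design in Theorem 3 shows that the integral in Corollary 1 cannot be removed. The second shows that identifiability cannot be removed from its part 2.

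Theorem 2 transfers near-optimality and removes the logarithm. Suppose the lasso satisfies its hypothesis with $\rho=O(k\log p)$, $\lambda\asymp\sqrt{\log p}$ and $\alpha=o(k^{-3})$, and that $\Gamma=O(1)$. Then for $m\ge C_0k\log p$ the group lasso has error $O(\sigma^2km)$, the order attained by least squares on the known support. The inactive columns enter only through the lasso's own performance.

Huang and Zhang [12] and Lounici et al. [15] established a benefit of grouping under sparse or restricted eigenvalue conditions. Their results allow small $m$, which Theorem 2 does not. However, their conditions require a margin in (2), and the usual restricted eigenvalue of the design in Proposition 1 is zero. The analyses in [3, 8] use coherence conditions. Comparisons for support recovery are known for orthogonal designs [13] and Gaussian designs [16], and the latter work shows that correlation can favor the lasso for that task.

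The closest results for general designs are noiseless. Foucart and Gribonval [10], for $m=2$, and Lai and Liu [14], for all $m$, showed that the two estimators have equivalent null space properties. We use the idea behind that equivalence, namely that the Euclidean norm is an average of rotated $\ell_1$ norms. Van den Berg and Friedlander [5] gave individual noiseless instances on which either method succeeds and the other fails. Eldar and Rauhut [9] treated random directions under a margin condition. We are not aware of an earlier comparison of the noisy regression errors at the generality of Theorems 1 and 2.

Several other ingredients have precedents. The formula for worst-case error as a squared distance to a subdifferential is due to Oymak and Hassibi [17]; see also Bellec [4]. The Jensen step in Theorem 1 amounts to concavity of the Moreau envelope in the penalty, familiar from proximal averages [19]. Lemma 1 turns that concavity into a statement about regression error. The first inequality of Lemma 2 is a version of the Friedgut–Kalai–Naor theorem [11], which we prove under limited independence. In Theorem 2 we combine it with the curvature of the Euclidean ball to make room for the noise without assuming a margin.

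## A Proof of Theorem 1

Define
$$K_f=\{r:\langle r,Xb\rangle\le f(b)\text{ for all }b\},\qquad D_f=\{r\in K_f:\langle r,X\beta\rangle=f(\beta)\}.$$
By norm duality, $\Delta_f=\min_{r\in K_f}\big(f(\beta)-\langle r,X\beta\rangle\big)$. Hence $\beta$ is identifiable exactly when $D_f\ne\emptyset$.

**Lemma 1.** *The function $e_f$ is nonincreasing, and*
$$\int_0^\sigma e_f(\tau)\,d\tau+2\Delta_f=\min_{r\in K_f}\Big\{\sigma\|z-r\|^2+2\big(f(\beta)-\langle r,X\beta\rangle\big)\Big\}.\tag{5}$$
*If $\Delta_f=0$, then $\sup_\sigma e_f(\sigma)=\operatorname{dist}^2(z,D_f)$.*

*Proof.* Put $r_\sigma=(y-X\hat\beta)/\sigma$. The optimality conditions for (1) are $r_\sigma\in K_f$ and $\langle r_\sigma,X\hat\beta\rangle=f(\hat\beta)$. Thus $\langle y/\sigma-r_\sigma,\,r-r_\sigma\rangle\le0$ for all $r\in K_f$, so $r_\sigma$ is the projection of $z+X\beta/\sigma$ onto $K_f$. Expanding the square shows that $r_\sigma$ attains the minimum in (5). Moreover, $\|z-r_\sigma\|^2=e_f(\sigma)$.

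Call this minimum $\Psi(\sigma)$. As a minimum of affine functions, $\Psi$ is concave, and $e_f(\sigma)$ is a supergradient at $\sigma$. Therefore $e_f$ is nonincreasing and $\Psi(\sigma)-\Psi(0+)=\int_0^\sigma e_f$. We have $\Psi\ge2\Delta_f$. Inserting an $r$ that attains $\Delta_f$ gives $\Psi(0+)=2\Delta_f$, which proves (5).

If $\Delta_f=0$, then $\sigma e_f(\sigma)\le\Psi(\sigma)\le\sigma\operatorname{dist}^2(z,D_f)$. As $\sigma\to0$, the vectors $r_\sigma$ therefore stay bounded and $f(\beta)-\langle r_\sigma,X\beta\rangle\to0$. Their limit points lie in $D_f$, so $e_f(0+)\ge\operatorname{dist}^2(z,D_f)$. ∎

To prove the theorem, let $r_O$ attain (5) for $f_O$. It is continuous in $O$, because the minimizers in (1) stay in a compact set and the fit is unique. Set $\bar r=\mathbb E_Or_O$. Since $\mathbb E_Of_O=g$,
$$\langle\bar r,Xb\rangle\le\mathbb E_Of_O(b)=g(b)\quad\text{for all }b,$$
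so $\bar r\in K_g$. By Jensen's inequality,
$$\sigma\|z-\bar r\|^2+2\big(g(\beta)-\langle\bar r,X\beta\rangle\big)\le\mathbb E_O\Big[\sigma\|z-r_O\|^2+2\big(f_O(\beta)-\langle r_O,X\beta\rangle\big)\Big].$$
Applying (5) to $g$ and to each $f_O$ finishes the proof. ∎

### A.1 Proof of Corollary 1

The error for $f_O$ at $(B,Z)$ equals the error for $f$ at $(BO^T,ZO^T)$, and the same holds for $\Delta$. The two pairs have the same law. Taking expectations in Theorem 1 gives part 1.

Monotonicity gives $\mathbb Ee_g(\sigma)\le\sigma^{-1}\int_0^\sigma\mathbb Ee_g$, and part 2 follows.

By homogeneity, the normalized error at $(B/w,\sigma)$ equals that at $(B,\sigma w)$. A nonincreasing density is a mixture of uniform densities on intervals $(0,t)$. So part 3 follows from part 1.

For (3), fix $B_0$ supported in $I$ and apply part 2 to $B_0O$. The risk of the group lasso does not depend on $O$, and a change of noise level is equivalent to a rescaling of $B_0$. ∎

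We record what Lemma 1 says in the MMV problem. For a $k\times m$ matrix $S$ of directions, let
$$D(S)=\{R\in\mathbb R^{n\times m}:A_I^TR=S,\ \|R^Ta_j\|\le1\text{ for all }j\}.$$
This set is convex. If it is nonempty, the group lasso satisfies
$$\sup_{\text{magnitudes}}\sigma^{-2}\|A(\hat B-B)\|_F^2=\operatorname{dist}^2(Z,\mu D(S)).\tag{6}$$
The case $m=1$, with a sign vector $s$ in place of $S$, describes the lasso.

### A.2 The multiplier $c_m$

We use the extremal example for the positive semidefinite Grothendieck inequality; see [2]. Let the $k$ rows of $S$ become equidistributed on the unit sphere of $\mathbb R^m$ as $k\to\infty$. Take a square $A$, with columns not normalized, such that $(A^TA)^{-1}=SS^T+\mathrm{Id}$. Let $I$ contain all indices.

By (6), the normalized maximum risk of the group lasso is at least $\mu^2\|S^TS\|_F^2\ge\mu^2k^2/m$. That of the lasso is
$$km+m\lambda^2\Big(k+\max_s\|S^Ts\|^2\Big)=(1+o(1))\,c_m^2\lambda^2k^2/m,$$
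because $\max_s\|S^Ts\|=\max_{\|v\|=1}\|Sv\|_1=(1+o(1))kc_m/m$. So (3) fails for large $k$ if $\mu>c_m\lambda$.

## B Proof of Theorem 2

Call a random vector $s\in\{\pm1\}^k$ *six-wise independent* if every set of at most six coordinates is uniformly distributed. Its linear forms have the same first six moments as under full independence. For a symmetric matrix $M$ with zero diagonal, put
$$[M]=\|M\|+\max_s\|Ms\|_\infty,$$
where the maximum is over the support of $s$.

**Lemma 2.** *Let $s$ be six-wise independent, let $|\varphi|\le1$, and put $x=\mathbb E[\varphi(s)s]$ and $t=1-\|x\|_\infty$. Then*
$$1-\|x\|^2\ge t/30,\qquad|x^TMx|\le60\,[M]\,(1-\|x\|^2).$$

*Proof.* After relabeling and possibly negating $\varphi$, we have $x_1=1-t$. Then $\mathbb E|\varphi-s_1|=t$. Let $x'$ be $x$ with its first coordinate set to zero. Hölder's inequality gives
$$\|x'\|^2=\mathbb E[(\varphi-s_1)\langle x',s\rangle]\le(2^{1/3}t)^{3/4}\,3^{1/4}\|x'\|.$$
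Hence $1-\|x\|^2\ge t(2-t-\sqrt{6t})$, which is at least $t/4$ when $t\le1/3$.

Let $t>1/3$. We may assume $\|x\|^2>8/9$, since otherwise the first claim is immediate. The squared coefficients of $W=\langle x,s\rangle/\|x\|$ are then at most $1/2$, so $\mathbb E(W^2-1)^2\ge1$. By Cauchy–Schwarz,
$$1\le\mathbb E(|W|-1)^2\cdot\mathbb E\big[(W^2-1)^2(|W|+1)^2\big]\le(2-2\mathbb E|W|)\cdot2(\mathbb EW^6-\mathbb EW^4).$$
Since $\mathbb EW^6\le15$ and $\mathbb EW^4\ge1$, we get $\|x\|=\mathbb E\varphi W\le\mathbb E|W|\le55/56$. Thus $1-\|x\|^2\ge1/30$, and the first claim follows.

Because $M_{11}=0$, we have $(Mx)_1=\mathbb E[(\varphi-s_1)(Ms)_1]$. Also $\|x'\|^2\le1-(1-t)^2\le2t$. Therefore
$$|x^TMx|\le2|(Mx)_1|+\|M\|\,\|x'\|^2\le2t\,[M],$$
which gives the second claim. ∎

Take $\sigma=1$, and let $S$ be the matrix of directions. Put
$$T=SS^T,\qquad G=A_I^TA_I,\qquad\Pi=S^TT^{-1}S,\qquad\Xi=ZS^TT^{-1}.$$
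Thus $\Pi$ projects onto the row space of $S$, and $Z\Pi=\Xi S$. Let $P$ project onto the orthogonal complement of the range of $A_I$. For a sign vector $s$, let $z(s)=\Xi s/\sqrt{s^TT^{-1}s}$. We use three conditions.

- **Direction condition.** $\|T-\mathrm{Id}\|\,(1+4\sqrt{\log2k})\le1/120$.
- **Noise condition.** $\|Z^TPa_j\|\le2\sqrt m\,\|Pa_j\|$ for all $j$, and $\|(\mathrm{Id}-P)Z\|_F\le2\sqrt{km}$.
- **Sign condition.** There is a six-wise independent distribution such that every $s$ in its support has two properties:
  - (a) for $M=T-\mathrm{Id}$ and $M=G-\mathrm{Id}$, the norm $\|Ms\|_\infty$ is at most $4\sqrt{\log2k}$ times the largest Euclidean norm of a row of $M$;
  - (b) there are $r_+(s),r_-(s)\in\lambda D(s)$ with $\|r_\pm(s)\mp z(s)\|^2\le\rho$.

Assume these conditions for now. By (6), it suffices to find a point of $\mu D(S)$ close to $Z$. We build it in two parts. Expectations in this construction are over the distribution in the sign condition.

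We have $[T-\mathrm{Id}]\le1/120$, $[G-\mathrm{Id}]\le4\Gamma$ and $\Gamma\ge1$. Every $x$ as in Lemma 2 therefore satisfies
$$1-x^TTx\ge\tfrac12(1-\|x\|^2),\qquad1-x^TGx\le241\,\Gamma\,(1-\|x\|^2).$$
With $\delta=1/(500\Gamma)$, it follows that
$$x^TTx\le1,\qquad x^TTx+\delta(1-x^TGx)\le1.\tag{7}$$

*Noise in the row space of $S$.* Let $\tau(s)=(s^TT^{-1}s/k)^{1/2}\le2$ and
$$r(s)=\big(1+\tfrac{\tau(s)}2\big)r_+(s)+\big(1-\tfrac{\tau(s)}2\big)r_-(s).$$
Then $r(s)\in2\lambda D(s)$ and $\|r(s)-\Xi s/\sqrt k\|\le2\sqrt\rho$. Put $V=\sqrt k\,\mathbb E[r(s)s^T]$. Since $\mathbb Ess^T=\mathrm{Id}$, we have $A_I^TV=2\lambda\sqrt k\,\mathrm{Id}$, and Bessel's inequality gives
$$\|V-\Xi\|_F\le2\sqrt{k\rho}.$$
Each vector $V^Ta_j/(2\lambda\sqrt k)$ has the form in Lemma 2. The first inequality in (7) therefore shows that
$$R_1:=VS\in2\lambda\sqrt k\,D(S).$$

*The remaining noise.* Put $u(s)=(r_+(s)+r_-(s))/(2\lambda)$. This vector lies in $D(s)$ and has norm at most $\sqrt\rho/\lambda$. The matrix $U=\mathbb E[u(s)s^T]$ satisfies
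$$A_I^TU=\mathrm{Id},\qquad k\le\|U\|_F^2\le\rho/\lambda^2.\tag{8}$$
The upper bound is Bessel's inequality. The lower bound holds because each column of $U$ has inner product one with a unit vector. We now perturb $U$ to
$$U'=U+\delta(A_I-UG)T^{-1},$$
which still satisfies $A_I^TU'=\mathrm{Id}$.

Fix $j$, and put $x=U^Ta_j$ and $w=a_j-A_Ix$. Then $x$ has the form in Lemma 2, and $U'^Ta_j=x+\delta T^{-1}A_I^Tw$. Since $\|a_j\|=1$, we have $2\langle A_Ix,w\rangle=1-x^TGx-\|w\|^2$. Using (7), $\|T^{-1}\|\le2$ and $\|A_I\|^2\le\Gamma$, we obtain
$$\begin{aligned}\|(U'S)^Ta_j\|^2&=x^TTx+2\delta\langle A_Ix,w\rangle+\delta^2w^TA_IT^{-1}A_I^Tw\\&\le1-\delta\|w\|^2+2\delta^2\Gamma\|w\|^2\\&\le1-\tfrac\delta2\|Pa_j\|^2.\end{aligned}\tag{9}$$
The last step uses $Pa_j=Pw$. So each column has slack proportional to its squared distance from the span of the active columns.

Set $\mu_2=64\sqrt{\Gamma m}$ and
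$$R_2=\mu_2U'S+PZ(\mathrm{Id}-\Pi).$$
Then $A_I^TR_2=\mu_2S$. The two terms of $R_2$ have orthogonal row spaces, so (9) and the noise condition give
$$\|R_2^Ta_j\|^2\le\mu_2^2-\big(\tfrac\delta2\mu_2^2-4m\big)\|Pa_j\|^2\le\mu_2^2.$$
Thus $R_2\in\mu_2D(S)$.

*Conclusion.* By convexity, $R_1+R_2\in\mu D(S)$. Moreover,
$$Z-R_1-R_2=(\Xi-V)S-\mu_2U'S+(\mathrm{Id}-P)Z(\mathrm{Id}-\Pi).$$
By (8), $\|U'\|_F\le\|U\|_F+2\delta(\sqrt k+\Gamma\|U\|_F)\le1.01\|U\|_F$. Also $\|S\|\le1.01$. Hence
$$\|Z-R_1-R_2\|_F\le3\sqrt{k\rho}+66\frac{\sqrt{\Gamma m\rho}}\lambda+2\sqrt{km}\le3\sqrt{k\rho}+68\frac{\sqrt{\Gamma m\rho}}\lambda.$$
This proves (4). It remains to verify the three conditions.

### B.1 Direction condition

Obtain $S$ by normalizing the rows of a standard Gaussian $k\times m$ matrix. Put $\eta=(\sqrt k+\sqrt{2\log4p})/\sqrt m$. With probability at least $1-1/(2p)$, all singular values of the Gaussian matrix lie in $[(1-\eta)\sqrt m,(1+\eta)\sqrt m]$ [7]. Its row norms then lie in the same interval, so $\|T-\mathrm{Id}\|\le C\eta$ when $\eta\le1/2$.

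Since $(k+\log p)\log2k\le Ck\log p$, we have $\eta^2\log2k\le C/C_0$. The condition follows for $C_0$ large enough.

### B.2 Noise condition

A standard Gaussian vector in dimension at most $q$ has norm above $2\sqrt q$ with probability at most $e^{-q/2}$. The condition therefore fails with probability at most $pe^{-m/2}+e^{-km/2}\le1/(2p)$.

### B.3 Sign condition

The BCH construction [1] gives a multiset $\Omega\subseteq\{\pm1\}^k$ of size at most $16k^3$ whose uniform distribution is six-wise independent. Multiply its members coordinatewise by one uniform sign vector $\epsilon$, independent of $(S,Z)$. This preserves six-wise independence and makes each member uniform.

For fixed $(S,Z)$, Hoeffding's inequality shows that (a) fails for at most a fraction
$$2\cdot2k\cdot16k^3\cdot(2k)^{-8}\le1/4$$
of the vectors $\epsilon$.

Given $S$ and $\epsilon$, each $z(s)$ is standard Gaussian, because it is $Z$ applied to a fixed unit vector. The hypothesis on the lasso and (6) then show that (b) fails with total probability at most $32k^3\alpha$. By Markov's inequality, outside a set of $(S,Z)$ of probability at most $64k^3\alpha$, (b) fails for at most half of the vectors $\epsilon$. Some $\epsilon$ then gives both (a) and (b).

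Adding the three failure probabilities completes the proof. ∎

## C Proof of Proposition 1

Let $q=m^2$ and $\eta=q^{-1/2}$. The active columns are the standard basis vectors $\mathbf e_1,\dots,\mathbf e_k$. The other columns are
$$(\mathbf e_i\pm\eta\,\mathbf e_{k+j})/\sqrt{1+\eta^2},\qquad i\le k,\ j\le q.$$
The vector $\sum_is_i\mathbf e_i$ lies in $D(s)$ and has norm $\sqrt k$. By (6), the normalized error of the lasso is at most $(\|z\|+\lambda\sqrt k)^2$. This is at most $9n$ with probability at least $1-e^{-n/2}$, so the hypothesis of Theorem 2 holds.

For the lower bounds, let $R\in\mu D(S)$. Its first $k$ rows are $\mu S_i$. Call the other rows $w_j$. The constraints $\|\mu S_i\pm\eta w_j\|^2\le\mu^2(1+\eta^2)$ give $|\langle S_i,w_j\rangle|\le\mu\eta/2$.

With probability tending to one, $\|T^{-1}\|\le2$, and then $\sum_j\|\Pi w_j\|^2\le k\mu^2/2$. The triangle inequality in $L^2$ yields
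$$\mathbb E_Z\operatorname{dist}^2(Z,\mu D(S))\ge k\mu^2+\big(\sqrt{kq}-\mu\sqrt{k/2}\big)_+^2\ge\tfrac23kq.$$
For the lasso with any parameter $\lambda$, the same constraints give $\sum_jw_j^2\le\lambda^2/4$. Each of the $m$ columns therefore contributes at least
$$k\lambda^2+(\sqrt q-\lambda/2)_+^2\ge\tfrac45q.$$
Both claims now follow from (6). ∎

These distances are 1-Lipschitz functions of the noise, so the lower bounds also hold with high probability, with smaller constants.

## D Proof of Theorem 3

Take $\sigma=1$ and $q=p-10$. Let $\xi_1,\xi_2,\xi_3$ be orthogonal vectors with squared norms $24/25$, $1/25$ and $1/25$, and put $\xi_l^*=\xi_l/\|\xi_l\|^2$. Define
$$a_\pm=\xi_1\pm\xi_2,\qquad v_0=2\xi_2,\qquad v_\pm=0.9(\xi_1\pm2\xi_2+\xi_3),\qquad v_1=0.9(\xi_1-\xi_3).$$
Note that $1.8\,a_\pm=v_\pm+v_1$.

For $l\in\{0,1,+,-\}$, take new orthonormal vectors $\eta_l,\zeta_l$ and put $\tilde v_l=v_l+\varepsilon_l\eta_l$. For $l\ne0$, let $\varepsilon_l=\varepsilon=1/(400\sqrt q)$. Let $\varepsilon_0=1/d$ for the first design and $\varepsilon_0=0$ for the second. Each $\tilde v_l$ has norm less than one.

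The *core* consists of the ten unit vectors
$$a_\pm,\qquad\tilde v_l\pm(1-\|\tilde v_l\|^2)^{1/2}\zeta_l,$$
which lie in an 11-dimensional space. Add $q$ orthonormal columns orthogonal to that space. The rank is $p$ if $\varepsilon_0>0$ and $p-1$ if $\varepsilon_0=0$. The active columns are $a_\pm$, with rows $\beta_\pm$. Both estimators decouple between the core and the added columns.

### D.1 Upper bound for the lasso

Consider the six vectors
$$u\in\big\{\pm\xi_1^*,\ \pm\tfrac12(\xi_1^*+\xi_2^*-\xi_3^*),\ \pm\tfrac12(\xi_1^*-\xi_2^*-\xi_3^*)\big\}.$$
Each satisfies $\|A^Tu\|_\infty\le1$ and $\|u\|\le4$. On each edge of the hexagon with vertices $\pm a_+,\pm a_-,\pm v_0$, one of these linear functionals is identically one.

A column $\theta$ of $AB$ is a nonnegative combination of two adjacent vertices. For the corresponding $u$, the total weight is $\langle u,\theta\rangle\le2d$. In this combination, replace $v_0$ by $\tilde v_0$, which is the average of two columns. This gives $\theta'=Ab'$ with $\|\theta'-\theta\|\le2$ and $\langle u,\theta'\rangle=\|b'\|_1$.

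By the optimality conditions, the lasso fit to the data $\theta'+\lambda u$ is $\theta'$. The fit is the identity minus a projection onto a convex set, so it is 1-Lipschitz in the data. The core error for this column is therefore at most $(\|z_{\rm core}\|+4\lambda+4)^2$.

Each added column of $A$ contributes $\mathbb E(|z_j|-\lambda)_+^2\le e^{-\lambda^2/2}=1/p$. Summing over the $m$ columns of $Y$ proves part 1.

### D.2 Lower bound for the group lasso

Let $2\phi$ be the angle between $\beta_+$ and $\beta_-$. This angle has density proportional to $\sin^{m-2}$, so $\phi\in[\pi/4,\pi/3]$ with probability at least $1/6$. Independently, with probability tending to one as $p\to\infty$, uniformly in $m$,
$$\|Z_{\rm core}\|_F\le\tfrac34\sqrt{mq}\le\|Z_{\rm added}\|_F.$$
For $p\ge p_0$, both events occur with probability at least $1/7$. Assume that they do. Suppose that for some $\mu$ the matrix $H=A(\hat B-B)$ satisfies $\|H\|_F\le\sqrt{mq}/4$. We derive a contradiction.

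The residual $Z-H$ satisfies $\|(Z-H)^Ta_j\|\le\mu$ for every column. Applying this to the added columns gives $\mu\ge\sqrt m/2$. The core part $R$ of the residual therefore satisfies $\|R\|_F\le\sqrt{mq}\le2\mu\sqrt q$. Since $\tilde v_l$ is an average of two columns,
$$\|R^Tv_l\|\le\mu+\varepsilon\|R\|_F\le1.005\,\mu\qquad(l\ne0).$$
From $1.8\,AB=v_+\beta_+^T+v_-\beta_-^T+v_1(\beta_++\beta_-)^T$ we obtain
$$\langle R,AB\rangle\le1.117\,\mu d\,(1+\cos\phi).\tag{10}$$

Let $\omega_1,\omega_2$ be the directions of $\beta_++\beta_-$ and $\beta_+-\beta_-$. They are orthogonal because the two rows have equal magnitudes. Put
$$Q_0=\tfrac12\big(\sqrt3\,\xi_1^*\omega_1^T+\xi_2^*\omega_2^T\big),\qquad Q=Q_0-\varepsilon^{-1}\sum_{l\ne0}\eta_lv_l^TQ_0.$$
Then $\|Q^Ta_\pm\|=\|Q^T\tilde v_0\|=1$. Also $Q^T\tilde v_l=0$ for $l\ne0$, and $Q^T\zeta_l=0$ for all $l$. So $\|Q^Ta_j\|\le1$ for every core column. Direct calculation gives
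$$\|Q\|_F\le2/\varepsilon=800\sqrt q,\qquad\langle Q,AB\rangle=d(\sqrt3\cos\phi+\sin\phi).$$
The function $\sqrt3\cos\phi+\sin\phi-1.117(1+\cos\phi)$ is concave on $[\pi/4,\pi/3]$ and exceeds $0.02$ at both endpoints. With (10), this gives
$$\langle\mu Q-R,AB\rangle\ge0.02\,\mu d.$$

On the other hand, optimality gives $\langle R,A\hat B\rangle=\mu\sum_{j\in\rm core}\|\hat\beta_j\|\ge\mu\langle Q,A\hat B\rangle$. Hence
$$0.02\,\mu d\le-\langle\mu Q-R,H\rangle\le802\,\mu\sqrt q\cdot\tfrac14\sqrt{mq}.$$
This contradicts $d\ge2\cdot10^4p\sqrt m$. Therefore $\|H\|_F^2>mq/16\ge mp/20$ for every $\mu$, once $p\ge50$. ∎
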